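\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\DeclareMathOperator{\ext}{ext}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}

\title{Finite reduction of a kernel ball about a measure\\ with finite support}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Kantorovich ball about a measure with $n$ atoms is generated by measures with at most $n+2$ atoms, whatever its radius. We determine when this reduction survives for kernel metrics, allowing the radius to be enlarged by a fixed factor $K>1$. On a cube in $\R^d$, and for a continuous translation invariant kernel whose spectrum has interior, a bound on the number of atoms depending only on $n$ and $K$ exists for all $n$ if and only if the kernel is infinitely differentiable. For the Gaussian kernel on any Borel subset of $\R^d$, $O_K(\min\{2^dn,dn^2\})$ atoms suffice, with no condition on the radius, the weights or the separation of the atoms. On a cube, and as $n\to\infty$, the least number of atoms lies between $(2^d-o(1))n$ and $(2^{d+1}+o(1))n$, both for this kernel and for the Gaussian-smoothed Kantorovich and total variation metrics.
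\end{abstract}

\section{Introduction}

Owhadi and Scovel \cite{OS}, improving on Wozabal \cite{Woz}, proved that the extreme points of a Kantorovich or Prokhorov ball about a measure with $n$ atoms have at most $n+2$ atoms. For worst-case distributions in Wasserstein balls the count was later lowered to $n+1$ by Gao and Kleywegt \cite{GK}; see also Yue, Kuhn and Wiesemann \cite{YKW} and the survey \cite{KSW}. What makes such a theorem useful is that the count depends on $n$ alone. It does not depend on the radius, on the positions and weights of the atoms, or on the loss to be maximized.

The weakness of the Kantorovich ball is statistical: in dimension $d\geq3$, a ball about an empirical measure needs a radius of order $n^{-1/d}$ to contain an absolutely continuous true distribution. A radius of order $n^{-1/2}$ is enough for the maximum mean discrepancy of a bounded kernel \cite{Gre} and, on bounded sets, for the Gaussian-smoothed Kantorovich metric \cite{GGNP}. Kernel balls have accordingly become a second standard model of ambiguity \cite{SJ,Zhu}. Here we determine when they admit a finite reduction and, in the Gaussian case, how many atoms it requires.

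Taken literally, the question has a trivial answer. A kernel norm is strictly convex, so every measure on the sphere is an extreme point. We therefore ask whether the ball of radius $\epsilon$ lies in the closed convex hull of the measures with at most $N$ atoms in the ball of radius $K\epsilon$, where $K>1$ is fixed and $N=N(n,K)$. For $K=1$ on a compact space this is exactly the question answered in \cite{OS}. We obtain three answers.
\begin{itemize}
\item On a cube, for translation invariant kernels whose spectrum has interior, the reduction holds for all $n$ if and only if the kernel is $C^\infty$. In that case an arbitrarily small change of the metric makes the reduction exact. For the Laplace and Mat\'ern kernels no equivalent integral probability metric has it.
\item For the Gaussian kernel on any Borel subset of $\R^d$, the number of atoms is at most a constant depending on $K$ times $\min\{2^dn,dn^2\}$. It is thus linear in $n$ in each dimension, and also polynomial in $n$ and $d$ jointly.
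\item On a cube, the Gaussian kernel and the Gaussian-smoothed Kantorovich metric require asymptotically between $2^d$ and $2^{d+1}$ atoms per atom of the center, where the Kantorovich metric requires one. We have not closed this factor of two.
\end{itemize}

The sparse approximations previously available, such as Maurey's sampling argument \cite{Pis}, moment matching \cite{HOL} and kernel thinning \cite{DM}, control an absolute error. They are effective at a given radius, but the number of atoms they need diverges as $\epsilon\to0$. Estimates relative to the radius have been studied for finite mixtures, in the form of local entropy bounds. Those of Gassiat and van Handel \cite{GvH} depend on the center. Those of Doss, Wu, Yang and Zhou \cite{DWYZ} are uniform but superexponential in $n$. In both, the measures in the ball have a bounded number of atoms to begin with.

To explain the approach, let $I$ be the ideal of polynomials vanishing on the support of the center $\mu$. An element of $I^2$ is dominated by a sum of squares of elements of $I$, and the integral of such a sum against $\nu$ is controlled by the distance from $\nu$ to $\mu$. Only the moments modulo $I^2$ remain, and a passage to initial monomials shows that there are at most $2^dn$ of them. However, this argument gives no control of the constants as the atoms collide or as $n$ grows, and that is the main difficulty. We overcome it by writing the Gaussian feature map as a tensor square and counting the small eigenvalues of one positive operator. A trace computation gives the linear count and a Poincar\'e inequality gives the quadratic one. Neither involves the positions of the atoms.

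Several ingredients are borrowed. The function space is Bargmann's \cite{Bar}, and the identity \eqref{eq_trace} is a familiar property of the beam splitter of quantum optics. Sums of squares in reproducing kernel spaces appear in \cite{MBR}, and matching moments together with a residual appears in \cite{HOL}. Lemma \ref{lem_round} is a variant of iterated rounding \cite{BF,Ban}. Interpolation at the atoms and shrinking clusters with equal moments are standard in the study of mixtures \cite{WY,VG}. The cubature rules behind our lower bound are those of Berens, Schmid and Xu \cite{BSX}.

Section \ref{sec_main} states the main results. Section \ref{sec_comp} represents the ball by moment constraints, and Section \ref{sec_mix} applies this to Gaussian mixtures. Auxiliary lemmas are in Section \ref{sec_app} and the proofs are in Section \ref{sec_proofs}.

\section{Main Results}\label{sec_main}

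For a Borel set $X\subset\R^d$, let $\M(X)$ be the Borel probability measures with the weak topology, and $\Delta_n(X)$ those supported on at most $n$ points. A \emph{cube} is always compact with nonempty interior. Write $\sigma(f):=\int f\,d\sigma$. A class $\F$ of bounded continuous functions generates
\[
\|\sigma\|:=\sup_{f\in\F}|\sigma(f)|
\]
on the signed measures of total mass zero. When this is a norm, $\|\nu-\mu\|$ is an \emph{integral probability metric}, and $B_\epsilon(\mu):=\{\nu\in\M(X):\|\nu-\mu\|\leq\epsilon\}$.

For $K\geq1$, define the \emph{reduction number} $N(n,K)$ to be the least $N$ such that
\begin{equation}\label{def_N}
B_\epsilon(\mu)\subset\overline{\mathrm{conv}}\bigl(B_{K\epsilon}(\mu)\cap\Delta_N(X)\bigr)
\qquad\text{for all }\mu\in\Delta_n(X),\ \epsilon>0,
\end{equation}
and to be $\infty$ if there is none. For compact $X$, the Krein-Milman Theorem and Milman's converse show that $N(n,1)$ is the supremum of the support sizes of the extreme points of these balls. So \cite{OS} gives $N(n,1)\leq n+2$ for the Kantorovich metric.

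By the Hahn-Banach Theorem, \eqref{def_N} says that, for each bounded continuous loss $\ell$, the supremum of $\nu(\ell)$ over $B_\epsilon(\mu)$ is at most its supremum over $B_{K\epsilon}(\mu)\cap\Delta_N(X)$. Replacing $\nu$ by $\mu+(\nu-\mu)/K$ returns us to the original ball and gives
\[
\sup_{\nu\in B_\epsilon(\mu)\cap\Delta_{N+n}(X)}(\nu-\mu)(\ell)\ \geq\ \frac1K\sup_{\nu\in B_\epsilon(\mu)}(\nu-\mu)(\ell).
\]
That is, $N+n$ atoms capture the fraction $1/K$ of the worst-case excess loss at every radius.

A real continuous translation invariant kernel has the form $k(x)=\int e^{i\xi\cdot x}d\Lambda(\xi)$ for a finite symmetric measure $\Lambda$, whose support is the \emph{spectrum}. Its maximum mean discrepancy is given by
\[
\|\sigma\|^2=\iint k(x-y)\,d\sigma(x)\,d\sigma(y).
\]

\begin{thm}\label{thm_dich}
Let $X$ be a cube and consider the maximum mean discrepancy of a kernel $k$ whose spectrum has nonempty interior. The following are equivalent.
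\begin{enumerate}
\item[(i)] $k$ is infinitely differentiable.
\item[(ii)] For each $K>1$ there is an integral probability metric with $\|\cdot\|\leq\|\cdot\|'\leq K\|\cdot\|$, and there are integers $N_n$, such that its balls satisfy $\ext(B'_\epsilon(\mu))\subset\Delta_{N_n}(X)$ for all $n$, $\mu\in\Delta_n(X)$ and $\epsilon>0$.
\item[(iii)] $N(n,K)<\infty$ for all $n$ and all $K>1$.
\item[(iv)] For each $n$ there is a $K$ with $N(n,K)<\infty$.
\end{enumerate}
\end{thm}

For the Gaussian kernel the bound is explicit and needs no compactness.

\begin{thm}\label{thm_gauss}
Let $X$ be a Borel subset of $\R^d$ and $k(x)=e^{-|x|^2/\rho^2}$ with $\rho>0$. Then, for all $n$ and $K>1$,
\[
N(n,K)\leq10+\min\Bigl\{\Bigl(2^{d+3}+\frac4{K^2-1}\Bigr)n,\ \ \frac{2K^2}{K^2-1}(d+1)n^2\Bigr\}.
\]
\end{thm}

The positive half of Theorem \ref{thm_dich} does not need a Hilbert space, and neither do our lower bounds. Call an integral probability metric on a cube \emph{smooth} if it is generated by a class $\F$ such that, for every $r$, $\F$ is bounded in $C^r(X)$ and $\F\cup\{1\}$ spans a dense subspace of $C^r(X)$.

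\begin{thm}\label{thm_smooth}
Consider a smooth metric on a cube $X$, and let $K>1$.
\begin{enumerate}
\item[(i)] There is an integral probability metric with $\|\cdot\|\leq\|\cdot\|'\leq K\|\cdot\|$, and there are finite sets $\mathcal G_n\subset C(X)$, such that
\[
\|\nu-\mu\|'=\max_{f\in\mathcal G_n}|(\nu-\mu)(f)|,\qquad\mu\in\Delta_n(X),\ \nu\in\M(X).
\]
The extreme points of its balls about such $\mu$ have at most $|\mathcal G_n|+1$ atoms.
\item[(ii)] If $q\geq1$ and $n\geq\binom{q+d-1}{d}$, then $N(n,K)\geq\binom{2q+d-1}{d}$.
\end{enumerate}
\end{thm}

Taking $q=2$ gives $N(n,K)\geq(d+1)n^2/6$ at $n=d+1$. Letting $q\to\infty$ gives $N(n,K)\geq(2^d-o(1))n$. So, for fixed $K$, each of the two bounds of Theorem \ref{thm_gauss} is attained up to a constant factor in every dimension.

As $n\to\infty$ we can be more precise, for a larger class of metrics. For $c>0$ put
\[
\|\sigma\|_c^2:=\iint\exp\bigl(c\,x\cdot y-\tfrac12|x|^2-\tfrac12|y|^2\bigr)\,d\sigma(x)\,d\sigma(y).
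\]
An integral probability metric on a cube is of \emph{Gaussian type} if, after a dilation of $\R^d$, for all $0<a<1<b$ there is a $C$ with
\begin{equation}\label{def_type}
C^{-1}\|\sigma\|_a\leq\|\sigma\|\leq C\|\sigma\|_b
\end{equation}
for all $\sigma$ of total mass zero. By Lemma \ref{lem_type}, this includes the Gaussian maximum mean discrepancy. It also includes the Kantorovich and total variation distances between $\mu*\gamma$ and $\nu*\gamma$, for $\gamma$ a nondegenerate isotropic Gaussian measure.

\begin{thm}\label{thm_asym}
For a metric of Gaussian type on a cube in $\R^d$, and every $K>1$,
\[
2^d\leq\liminf_{n\to\infty}\frac{N(n,K)}n\leq\limsup_{n\to\infty}\frac{N(n,K)}n\leq2^{d+1}.
\]
\end{thm}

The upper bounds in Theorems \ref{thm_gauss} and \ref{thm_asym} rest on a quantitative substitute for the codimension of $I^2$. Let $H$ be the Hilbert space of real power series $u=\sum u_\alpha z^\alpha$ in $d$ variables with $\|u\|^2=\sum\alpha!\,u_\alpha^2<\infty$. For $c>0$ and $y\in\R^d$ put
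\[
\varphi_c(y):=e^{\sqrt c\,y\cdot z}\in H,\qquad\text{so that}\quad\langle\varphi_c(x),\varphi_c(y)\rangle=e^{c\,x\cdot y}.
\]

\begin{thm}\label{thm_key}
(i) Let $V_1,\dots,V_r\subset H$ be finite dimensional subspaces, $a_1,\dots,a_r>0$, $b:=\sum a_s$ and $0<\tau<1$. Then there is a subspace $W\subset H$ such that
\[
\dim W\leq\frac1{1-\tau}\sum_{s}\Bigl(\frac b{a_s}\Bigr)^d\dim V_s,\qquad
\dist(\varphi_b(y),W)\leq\frac1{\sqrt\tau}\prod_{s}\dist(\varphi_{a_s}(y),V_s)
\]
for all $y\in\R^d$.

(ii) Let $V$ be spanned by $\varphi_1(x_1),\dots,\varphi_1(x_n)$, where $x_j\in\R^d$. Then there is a subspace $W\subset H$ such that
\[
\dim W\leq(d+1)n^2,\qquad\dist(\varphi_2(y),W)\leq\sqrt{dn+1}\,\dist(\varphi_1(y),V)^2
\]
for all $y\in\R^d$.
\end{thm}

\section{Computation with moment constraints}\label{sec_comp}

In \cite{OS}, duality represents the ball by finitely many constraints on a coupling. For metrics of Gaussian type the constraints can be placed on the measure itself. Up to the factor $K$, the distance to $\mu$ is a seminorm of $O(n)$ moments.

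\begin{thm}\label{thm_mom}
Consider a metric of Gaussian type on a cube $X$, and let $K>1$ and $\delta>0$. There is a constant $C$ with the following property. For every $n$ and $\mu\in\Delta_n(X)$ there are $m\leq(2^{d+1}+\delta)n+C$, a continuous map $f:X\to\R^m$ and a seminorm $|\cdot|_\mu$ on $\R^m$ such that
\begin{equation}\label{eq_mom1}
\|\nu-\mu\|\leq|(\nu-\mu)(f)|_\mu\leq K\|\nu-\mu\|,\qquad\nu\in\M(X),
\end{equation}
and, for every $\epsilon>0$,
\begin{equation}\label{eq_mom2}
\|\nu-\nu'\|\leq|(\nu-\nu')(f)|_\mu+(K-1)\epsilon,\qquad\nu,\nu'\in B_\epsilon(\mu).
\end{equation}
\end{thm}

Consider the compact convex set
\[
\Gamma_{\mu,\epsilon}:=\{\nu\in\M(X):|(\nu-\mu)(f)|_\mu\leq K\epsilon\}.
\]
From \eqref{eq_mom1} and Winkler's Theorem, recalled in Section \ref{sec_moment}, we obtain the following.

\begin{cor}\label{cor_mom}
In the situation of Theorem \ref{thm_mom}, for every $\epsilon>0$,
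\[
B_\epsilon(\mu)\subset\Gamma_{\mu,\epsilon}\subset B_{K\epsilon}(\mu),\qquad\ext(\Gamma_{\mu,\epsilon})\subset\Delta_{m+1}(X).
\]
\end{cor}

So the maximum of a continuous convex function over $\Gamma_{\mu,\epsilon}$ is a maximum over $m+1$ points and weights, and it lies between the worst cases at radii $\epsilon$ and $K\epsilon$. The same moment functions serve for every radius and every objective.

\section{A ball about a finite Gaussian mixture}\label{sec_mix}

When $\mu\in\Delta_n(X)$, the measure $\mu*\gamma$ is a mixture of at most $n$ Gaussians. Theorem \ref{thm_mom} implies that near it, at every scale, the set of all mixtures has $O(n)$ degrees of freedom.

\begin{cor}\label{cor_mix}
Let $X$ be a cube, $\gamma$ a nondegenerate isotropic Gaussian measure, and $\|\nu-\mu\|$ the total variation distance between $\nu*\gamma$ and $\mu*\gamma$. There is a constant $C$, depending only on $d$, $X$ and $\gamma$, such that the following hold for all $n$.
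\begin{enumerate}
\item[(i)] For $\mu\in\Delta_n(X)$ and $\epsilon>0$, a subset of $B_\epsilon(\mu)$ whose elements are more than $\epsilon/2$ apart has at most $e^{Cn}$ elements.
\item[(ii)] For each $T$ there is an estimator $\hat\mu\in\Delta_n(X)$, based on $T$ independent samples of $\mu*\gamma$, with $\mathbb E\|\hat\mu-\mu\|\leq C\sqrt{n/T}$ for all $\mu\in\Delta_n(X)$.
\end{enumerate}
\end{cor}

For comparison, \cite{Ash} gives the rate $\sqrt{nd/T}$ up to logarithmic factors, and \cite[Thm.~1.2]{DWYZ} gives $\sqrt{(n^4d+(2n)^{2n+2})/T}$ in the stronger Hellinger distance. Those results are better in their dependence on $d$. For fixed $d$ and $X$, part (ii) has neither the logarithms nor the superexponential term.

\section{Appendix}\label{sec_app}

\subsection{Moment sets and barycenters}\label{sec_moment}

We use three standard facts.

\emph{Rogosinski's Lemma} \cite{Rog}. The integrals of $m$ integrable functions against a probability measure are also attained by a convex combination of $m+1$ Dirac masses.

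\emph{Winkler's Theorem} \cite[Thm.~2.1]{Win}. The extreme points of the set of $\nu\in\M(X)$ with $m$ prescribed integrals lie in $\Delta_{m+1}(X)$. The same then holds when the vector of integrals is only required to lie in a convex set, since an extreme point is also extreme among the measures with the same integrals.

\emph{Barycenters.} If $X$ is compact and $E\subset\M(X)$ is closed, each $\nu\in\overline{\mathrm{conv}}(E)$ is the barycenter of a probability measure on $E$. If $\nu$ is supported in a finite set $Y$, integrating $\dist(\cdot,Y)$ shows that $\nu$ is an average of members of $E$ supported in $Y$. We apply this to $E=B_{K\epsilon}(\mu)\cap\Delta_N(X)$.

\subsection{Sparse approximation with exact moments}

\begin{lem}\label{lem_round}
Let $\nu\in\M(X)$, let $f_1,\dots,f_m:X\to\R$ and $R:X\to H$ be bounded and Borel, let $M>\int\|R\|d\nu$, and let $q\geq1$ be an integer. Then there is a $\nu'\in\Delta_{2m+q+5}(X)$ with $\nu'(f_j)=\nu(f_j)$ for all $j$ and $\|(\nu'-\nu)(R)\|^2\leq2M^2/q$.
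\end{lem}

\begin{proof}
Add a small positive constant to $\|R\|$ to obtain a function $r>0$ with $M_0:=\nu(r)<M$.

First suppose that $\nu=\sum w_i\delta_{y_i}$ is a finite sum. By repeating points we may assume that $p_i:=w_ir(y_i)\leq h:=M_0/q$. Put $u_i:=R(y_i)/r(y_i)$, so $\|u_i\|\leq1$. We move the vector $p$ from its initial value $p^0$, keeping $0\leq p_i\leq h$ and preserving the $m+2$ sums
\[
\sum_i p_i,\qquad\sum_i p_i/r(y_i),\qquad\sum_i p_if_j(y_i)/r(y_i).
\]
Let $e:=\sum(p_i-p_i^0)u_i$, and call $i$ free if $0<p_i<h$.

Suppose there are $s\geq2(m+3)$ free indices. The increments $v$ supported on them that preserve the sums and satisfy $\sum v_iu_i\perp e$ form a space of dimension at least $s/2$. The nonnegative quadratic form $\|\sum v_iu_i\|^2$ has trace at most $s$, so this space contains a $v\neq0$ with $\|\sum v_iu_i\|^2\leq2|v|^2$. Choose its sign so that $p\cdot v\geq0$ and its length as large as the bounds on $p+v$ allow, and replace $p$ by $p+v$. The number of free indices drops, $\|e\|^2$ grows by at most $2|v|^2$, and $|p|^2$ grows by at least $|v|^2$.

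When the process stops, at most $2m+5$ indices are free and at most $q$ have $p_i=h$. Moreover $\|e\|^2\leq2|p|^2\leq2hM_0=2M_0^2/q$. The measure $\nu':=\sum p_ir(y_i)^{-1}\delta_{y_i}$ has the required integrals, and $(\nu'-\nu)(R)=e$.

For general $\nu$ and $\eta>0$, choose a finite rank projection $P$ with $\int\|R-PR\|d\nu<\eta$. Apply Rogosinski's Lemma to the $f_j$, to $r$, to $\|R-PR\|$ and to the coordinates of $PR$. This replaces $\nu$ by a finite sum and changes $\nu(R)$ by at most $2\eta$. Since $M_0<M$, the first case gives the assertion when $\eta$ is small.
\end{proof}

\subsection{The Bargmann space and metrics of Gaussian type}\label{sec_fock}

We recall the following facts, see \cite{Bar}. The elements of $H$ are entire, with
\begin{equation}\label{eq_fock}
\|u\|^2=\pi^{-d}\int_{\mathbb C^d}|u(z)|^2e^{-|z|^2}dz,\qquad|u(z)|\leq\|u\|e^{|z|^2/2},\qquad\langle u,\varphi_c(y)\rangle=u(\sqrt c\,y).
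\end{equation}
The tensor power $H^{\otimes r}$ is the same space in $rd$ variables, and orthogonal changes of variables preserve its norm. So, for $b=\sum a_s$, the map
\begin{equation}\label{def_J}
(Ju)(z^1,\dots,z^r):=u\Bigl(\sum_s\sqrt{a_s/b}\,z^s\Bigr)
\end{equation}
is an isometry $H\to H^{\otimes r}$, and $J\varphi_b(y)=\bigotimes_s\varphi_{a_s}(y)$.

In particular, let $V\subset H$ have an orthonormal basis $(v_j)$ with at most $n$ elements. Taking $r=2$, $a_1=a_2=c$ and $u_V:=J^*\sum_j v_j\otimes v_j$, we obtain
\begin{equation}\label{eq_dist}
\dist(\varphi_c(y),V)^2=e^{c|y|^2}-\langle u_V,\varphi_{2c}(y)\rangle,\qquad\|u_V\|\leq\sqrt n.
\end{equation}

Put $\Psi_c(y):=e^{-|y|^2/2}\varphi_c(y)$. Then
\begin{equation}\label{eq_series}
\|\sigma\|_c^2=\|\sigma(\Psi_c)\|^2=\sum_\alpha\frac{c^{|\alpha|}}{\alpha!}\,\sigma\bigl(y^\alpha e^{-|y|^2/2}\bigr)^2.
\end{equation}
If $F$ is entire, real on $\R^d$, and $|F(z)|\leq C_0e^{c_0|z|^2/2}$ with $c_0<c$, then \eqref{eq_fock} applied to $u(z)=F(z/\sqrt c)$ gives
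\begin{equation}\label{eq_growth}
|\sigma(Fe^{-|y|^2/2})|\leq C\|\sigma\|_c,\qquad C=C(C_0,c_0,c,d).
\end{equation}

Finally, consider a metric of Gaussian type generated by $\F$, and fix $b>1$. By \eqref{def_type} and the Riesz Theorem, each $f\in\F$ has a $u_f\in H$ with $\|u_f\|\leq C$ and $\sigma(f)=\langle u_f,\sigma(\Psi_b)\rangle$ for all $\sigma$ of mass zero. The seminorm $p(v):=\sup_f|\langle u_f,v\rangle|$ on $H$ then satisfies
\begin{equation}\label{eq_p}
p(v)\leq C\|v\|,\qquad p(\sigma(\Psi_b))=\|\sigma\|.
\end{equation}

\begin{lem}\label{lem_type}
Every metric of Gaussian type is smooth. On a cube, the Gaussian maximum mean discrepancy and the Gaussian-smoothed Kantorovich and total variation metrics are of Gaussian type.
\end{lem}

\begin{proof}
The functions $\langle u_f,\Psi_b\rangle$ generate the metric. By \eqref{def_type} and \eqref{eq_series}, we may add to them a small positive multiple of each $y^\alpha e^{-|y|^2/2}$ without changing the metric or the bound on the representing vectors in $H$. The resulting class is bounded in every $C^r(X)$, since $\Psi_b$ is smooth. Its span is dense, since the polynomials are dense in $C^r(X)$.

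After a dilation, the Gaussian discrepancy is $\|\cdot\|_1$, and \eqref{eq_series} is increasing in $c$.

For the other two metrics we may assume that $\gamma$ has density $\pi^{-d/2}e^{-|x|^2}$. Both are generated by functions $f=h*\gamma$ with $|h(x)|\leq1+|x|$. Such an $f$ is entire and $|f(z)|\leq C(1+|z|)e^{|\mathrm{Im}\,z|^2}$. Hence $|e^{z\cdot z/2}f(z)|\leq C(1+|z|)e^{|z|^2/2}$, where $z\cdot z=\sum z_i^2$, and \eqref{eq_growth} gives the upper bound in \eqref{def_type}.

For the lower bound, write $\|\sigma\|_a=\sigma(f)$ with $f=\langle u,\Psi_a\rangle$ and $\|u\|=1$. By \eqref{eq_fock}, $f$ is entire and $|f(x+iy)|\leq e^{(1+a)|y|^2/2}$. Since $a<1$, this bound and Cauchy's estimates show that the real function
\[
h(x):=\int f(x+iy)\,d\gamma(y)
\]
is bounded and Lipschitz, with constants depending only on $a$ and $d$. The mean value property on $\mathbb C^d$ gives $h*\gamma=f$. So $\|\sigma\|_a=(\sigma*\gamma)(h)\leq C\|\sigma\|$ for both metrics.
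\end{proof}

\section{Proofs}\label{sec_proofs}

\subsection{Proof of Theorem \ref{thm_key}}

(i) Let $P_s$ be the orthogonal projection onto $V_s$, let $P_s^\perp:=1-P_s$, and let $J$ be as in \eqref{def_J}. Define
\[
A:=J^*(P_1^\perp\otimes\cdots\otimes P_r^\perp)J.
\]
Then $0\leq A\leq1$. If $W$ is the spectral subspace of $A$ for $[0,\tau)$, then
\begin{equation}\label{eq_spec}
\tau\dist(\varphi_b(y),W)^2\leq\langle\varphi_b(y),A\varphi_b(y)\rangle=\prod_s\dist(\varphi_{a_s}(y),V_s)^2.
\end{equation}
It remains to bound $\dim W$. Let $\tilde P_s$ denote $P_s$ acting on the $s$-th factor. These projections commute, so $1-A\leq\sum_sJ^*\tilde P_sJ$.

Use the orthonormal basis $e_\beta:=z^\beta/\sqrt{\beta!}$, and put $t:=a_s/b$. Merging the other $r-1$ groups of variables by an isometry, the binomial theorem expresses $Je_\beta$ as
\[
\sum_{\alpha\leq\beta}\Bigl[\binom\beta\alpha t^{|\alpha|}(1-t)^{|\beta-\alpha|}\Bigr]^{1/2}e_\alpha\otimes e_{\beta-\alpha}.
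\]
The second factors here are orthonormal. The negative binomial series therefore gives
\begin{equation}\label{eq_trace}
\tr(J^*\tilde P_sJ)=\sum_\alpha\langle e_\alpha,P_se_\alpha\rangle\sum_{\beta\geq\alpha}\binom\beta\alpha t^{|\alpha|}(1-t)^{|\beta-\alpha|}=t^{-d}\dim V_s.
\end{equation}
Since $(1-\tau)\dim W\leq\tr(1-A)$, the assertion follows.

(ii) Take $r=2$, $a_1=a_2=1$ and $P_1=P_2=P$, the projection onto $V$. Put $V^+:=V+\sum_iz_iV$, which has dimension at most $(d+1)n$. We claim that
\begin{equation}\label{eq_claim}
\|u\|^2\leq(dn+1)\langle u,Au\rangle\qquad\text{whenever }u\perp J^*(V^+\otimes V).
\end{equation}
Given this, the spectral subspace of $A$ for $[0,1/(dn+1))$ contains no such $u\neq0$. Its dimension is then at most $(d+1)n^2$, and \eqref{eq_spec} finishes the proof.

To prove the claim, let $T:=Ju$, a function of $(z,z')$, and let $\flat$ denote the exchange of $z$ and $z'$. Then
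\[
T^\flat=T,\qquad\partial_iT=\partial_i'T,\qquad T\perp V^+\otimes V.
\]
Put $S:=(P\otimes1)T$ and $T^0:=(P^\perp\otimes P^\perp)T$, so that $\|T^0\|^2=\langle u,Au\rangle$. Since $T\perp V\otimes V$, we have the orthogonal decomposition $T=S+S^\flat+T^0$. With $Z:=S-S^\flat$, this gives
\begin{equation}\label{eq_TZ}
\|u\|^2=\|Z\|^2+\|T^0\|^2.
\end{equation}
In the orthogonal coordinates $(z+z')/\sqrt2$ and $\zeta=(z-z')/\sqrt2$, the function $Z$ is odd in $\zeta$, so each of its monomials has positive degree in $\zeta$. The sum $\sum_i\|\partial_{\zeta_i}Z\|^2$ weights the squared norm of each term of $Z$ by that degree. Hence
\begin{equation}\label{eq_poincare}
2\|Z\|^2\leq\sum_i\|(\partial_i-\partial_i')Z\|^2.
\end{equation}

We now compute the right side. For $h\in H$, let $T_h\in H$ be the contraction of $T$ with $h$ in the first factor. If $(v_j)$ is an orthonormal basis of $V$, then $S=\sum_jv_j\otimes T_{v_j}$. Multiplication by $z_i$ is adjoint to $\partial_i$, so comparing coefficients in $\partial_iT=\partial_i'T$ gives $\partial_iT_v=T_{z_iv}$ for $v\in V$. Moreover $\partial_iV\subset V$, because $V$ is spanned by exponentials. Therefore
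\[
\sum_j\partial_iv_j\otimes T_{v_j}=\sum_{j,l}\langle v_j,z_iv_l\rangle\,v_l\otimes T_{v_j}=\sum_lv_l\otimes T_{Pz_iv_l}.
\]
Setting $w_{ij}:=P^\perp z_iv_j$ and $Y_i:=\sum_jv_j\otimes T_{w_{ij}}$, we conclude that
\[
(\partial_i-\partial_i')S=-Y_i,\qquad(\partial_i-\partial_i')Z=-Y_i-Y_i^\flat.
\]
Since $w_{ij}\in V^+$, we have $T_{w_{ij}}\perp V$. Thus $Y_i\in V\otimes V^\perp$, which is orthogonal to $Y_i^\flat$. Since also $w_{ij}\perp V$, we have $T_{w_{ij}}=T^0_{w_{ij}}$, and so $\|Y_i\|^2\leq\|T^0\|^2\sum_j\|w_{ij}\|^2$.

Finally, $\|z_iv\|^2=\|v\|^2+\|\partial_iv\|^2$ for $v\in V$. Using $\partial_iV\subset V$ once more,
\[
\sum_j\|w_{ij}\|^2=\sum_j\bigl(1+\|\partial_iv_j\|^2\bigr)-\sum_{j,l}\langle v_j,\partial_iv_l\rangle^2=\dim V\leq n.
\]
So \eqref{eq_poincare} gives $\|Z\|^2\leq dn\|T^0\|^2$, and \eqref{eq_TZ} gives \eqref{eq_claim}.

\subsection{Proof of Theorem \ref{thm_gauss}}

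By dilation we may take $\rho=1$. Then $\|\sigma\|=\|\sigma(\Phi)\|$, where $\Phi(y):=e^{-|y|^2}\varphi_2(y)$ is a unit vector. Fix $\mu\in\Delta_n(X)$, $\nu\in B_\epsilon(\mu)$ and a bounded continuous $\ell$. Let $V$ be spanned by the $\varphi_1(x)$ with $x$ in the support of $\mu$. By \eqref{eq_dist}, the nonnegative function
\[
g(y):=e^{-|y|^2}\dist(\varphi_1(y),V)^2=1-\langle u_V,\Phi(y)\rangle
\]
satisfies $\mu(g)=0$, and therefore $\nu(g)=(\nu-\mu)(g)\leq\sqrt n\,\epsilon$.

Theorem \ref{thm_key}, with $\tau=1/2$ in part (i), provides a subspace $W$ with $\dim W\leq w$ and $\dist(\Phi,W)\leq\sqrt\kappa\,g$, for either of the choices
\[
(w,\kappa)=(2^{d+2}n,\ 2),\qquad(w,\kappa)=((d+1)n^2,\ dn+1).
\]
Let $R$ be the component of $\Phi$ orthogonal to $W$, so that $\int\|R\|d\nu\leq\sqrt{\kappa n}\,\epsilon$.

Apply Lemma \ref{lem_round} with $q:=\lfloor2\kappa n/(K^2-1)\rfloor+1$ and $M$ slightly larger than $\sqrt{\kappa n}\,\epsilon$. As the functions $f_j$, take the coordinates of $\Phi$ in $W$, the loss $\ell$, and $\langle(\nu-\mu)(\Phi),\Phi(\cdot)\rangle$. We obtain a $\nu'$ with at most
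\[
2w+10+\frac{2\kappa n}{K^2-1}
\]
atoms such that $\nu'(\ell)=\nu(\ell)$ and $\|\nu'-\nu\|^2\leq(K^2-1)\epsilon^2$. The last of the constraints makes $(\nu'-\nu)(\Phi)$ orthogonal to $(\nu-\mu)(\Phi)$. Hence $\|\nu'-\mu\|\leq K\epsilon$.

Since $\ell$ was arbitrary, \eqref{def_N} holds. Substituting the two choices of $(w,\kappa)$ and using $dn+1\leq(d+1)n$ gives the assertion.

\subsection{Proof of Theorem \ref{thm_smooth}}

(i) Fix $n$ and put $r:=2nd$. The constants below do not depend on $\mu$, $\nu$ or $f$. Let $\mu$ be supported in $\{x_1,\dots,x_n\}$, let $\nu\in\M(X)$, and put
\[
\sigma:=\nu-\mu,\qquad[\sigma]:=\max\{|\sigma(y^\alpha)|:\alpha_i\leq2n\text{ for all }i\}.
\]
Let $p_i(t):=\prod_j(t-x_{j,i})^2$. Let $L_i$ be Hermite interpolation in the $i$-th variable at the zeros of $p_i$, counted with multiplicity, and let $L:=L_1\cdots L_d$. For $f\in C^r(X)$,
\[
f-Lf=\sum_iL_1\cdots L_{i-1}(1-L_i)f,
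\]
and $(1-L_i)f$ is $p_i(y_i)$ times a divided difference of order $2n$. By the Hermite-Genocchi formula, mixed divided differences of total order at most $r$ are bounded by $\|f\|_{C^r}$, wherever the nodes lie. Newton's form of the interpolant then shows that the coefficients of $Lf$ are at most $C\|f\|_{C^r}$, and that
\[
|f-Lf|\leq C\|f\|_{C^r}\,g,\qquad g(y):=\sum_ip_i(y_i).
\]
Since $\mu(g)=0$, we have $\nu(g)=\sigma(g)\leq C[\sigma]$. Therefore $|\sigma(f)|\leq C_1\|f\|_{C^r}[\sigma]$.

Approximate each monomial in the definition of $[\sigma]$ within $1/(2C_1)$ in $C^r(X)$ by an element of the span of $\F\cup\{1\}$. This gives $[\sigma]\leq C\|\sigma\|+[\sigma]/2$, and hence
\[
|\sigma(f)|\leq C_2\|f\|_{C^r}\|\sigma\|.
\]
The class $\F$ is bounded in $C^{r+1}(X)$, so it is totally bounded in $C^r(X)$. Consequently, for each $\theta<1$, some finite subset of $\F$ achieves at least $\theta\|\sigma\|$ for all such $\sigma$.

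Now fix $K=\lambda_1>\lambda_2>\cdots>1$. Choose finite sets $\F_n\subset\F$ with
\[
\lambda_n\max_{f\in\F_n}|(\nu-\mu)(f)|\geq\lambda_{n+1}\|\nu-\mu\|,\qquad\mu\in\Delta_n(X),\ \nu\in\M(X).
\]
Let $\|\cdot\|'$ be generated by $\F\cup\bigcup_j\lambda_j\F_j$. Then $\|\cdot\|\leq\|\cdot\|'\leq K\|\cdot\|$. For $\mu\in\Delta_n(X)$, the contributions of $\F$ and of $\lambda_j\F_j$ with $j>n$ are at most $\lambda_{n+1}\|\nu-\mu\|$, and so can be omitted. Thus $\mathcal G_n:=\bigcup_{j\leq n}\lambda_j\F_j$ has the stated property. The bound on the extreme points is Winkler's Theorem.

(ii) We first recall the cubature rule of \cite{BSX}. Let $\omega$ be the Gauss-Legendre rule on $[-1,1]$ with $q+d-1$ nodes, which has positive weights and is exact to degree $2q+2d-3$. Let $s:\R^d\to\R^d$ be given by the elementary symmetric polynomials, and put $D(t):=\prod_{i<j}(t_i-t_j)^2$. Let $\lambda$ and $\mu_0$ be the normalized images under $s$ of $D\,dt$ on $[-1,1]^d$ and of $D\,\omega^{\otimes d}$.

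The atoms of $\mu_0$ correspond to sets of $d$ distinct nodes, so there are at most $\binom{q+d-1}d\leq n$ of them. If $Q$ has total degree at most $2q-1$, then $(Q\circ s)D$ has degree at most $2q+2d-3$ in each variable, so $\lambda(Q)=\mu_0(Q)$. Since the components of $s$ are algebraically independent, the zero set of a nonzero polynomial is $\lambda$-null.

Put $N:=\binom{2q+d-1}d$, $v(y):=(y^\alpha)_{|\alpha|\leq2q-1}\in\R^N$ and $\bar v:=\lambda(v)=\mu_0(v)\neq0$. Let $y_1,y_2,\dots$ be independent samples of $\lambda$. Almost surely they are dense in its support. Each $v(y_i)$ lies in a given proper subspace with probability zero, so almost surely $\bar v$ together with any $N-1$ of the $v(y_i)$ is linearly independent. Fix a sequence with both properties.

Then $\bar v$ lies in the convex hull of the $v(y_i)$. Otherwise separation would give a nonzero polynomial that is nonnegative on the support of $\lambda$ and has integral zero, which is impossible. So there are a finite set $Y\subset\{y_i\}$ and a $\nu_0\in\M(Y)$ with $\nu_0(v)=\bar v$. By the linear independence, there is a $c>0$ with
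\begin{equation}\label{eq_gap}
|\nu'(v)-\bar v|\geq c\qquad\text{for all }\nu'\in\Delta_{N-1}(Y).
\end{equation}

Let $x_0$ be interior to $X$. For small $h>0$, let $\sigma^h$ denote the image of $\sigma$ under $y\mapsto x_0+hy$. Since $\F$ is bounded in $C^{2q}(X)$, Taylor's Theorem gives $\|\nu_0^h-\mu_0^h\|\leq Ch^{2q}$.

Suppose that $N(n,K)<N$. By Section \ref{sec_moment}, for each small $h$ there is then a $\nu'\in\Delta_{N-1}(Y)$ with $\|(\nu'-\mu_0)^h\|\leq KCh^{2q}$. The span of $\F\cup\{1\}$ is dense in $C^{2q}(X)$, so it maps onto the finite dimensional space of $(2q-1)$-jets at $x_0$. For each $|\alpha|\leq2q-1$ it therefore contains a function $(x-x_0)^\alpha+O(|x-x_0|^{2q})$. Integrating this function against $(\nu'-\mu_0)^h$ gives
\[
h^{|\alpha|}\,|(\nu'-\mu_0)(y^\alpha)|\leq C'h^{2q},
\]
with $C'$ independent of $h$. Thus $|\nu'(v)-\bar v|=O(h)$, contradicting \eqref{eq_gap}.

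\subsection{Proof of Theorem \ref{thm_dich}}

Recall that $k$ is $C^\infty$ if and only if all moments of $\Lambda$ are finite.

\emph{(i) implies (ii).} The metric is generated by the functions $\mathrm{Re}\int h(\xi)e^{i\xi\cdot x}d\Lambda(\xi)$ with $\|h\|_{L^2(\Lambda)}\leq1$, and these are bounded in every $C^r(X)$. Suppose that a continuous functional $U$ on $C^r(X)$ annihilates them. Then the entire function $\xi\mapsto U(e^{i\xi\cdot x})$ vanishes on the spectrum, and hence identically. So $U$ annihilates the polynomials, and $U=0$. The metric is therefore smooth, and Theorem \ref{thm_smooth}(i) applies.

\emph{(ii) implies (iii).} We have $B_\epsilon(\mu)\subset B'_{K\epsilon}(\mu)\subset B_{K\epsilon}(\mu)$. Apply the Krein-Milman Theorem to the middle set.

Clearly (iii) implies (iv).

\emph{(iv) implies (i).} Suppose that $k$ is not $C^\infty$. After relabeling the coordinates, there is a least $m\geq1$ with $\int\xi_1^{2m}d\Lambda=\infty$. We show that $N(m,K)=\infty$ for every $K$.

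By translation, assume that $0$ is interior to $X$, and identify $t\in\R$ with $(t,0,\dots,0)$. Regard the complex space $L^2(\Lambda)$ as a real Hilbert space. For measures on the first axis, $\|\sigma\|=\|\sigma(E)\|$, where $E(t):=e^{it\xi_1}$ is a $C^{m-1}$ curve in $L^2(\Lambda)$. Its derivatives $(i\xi_1)^j$ at $0$, for $j<m$, span a space $Z$. Since the spectrum has interior, $\dim Z=m$. Put
\[
R(t):=E(t)-\sum_{j<m}\frac{(it\xi_1)^j}{j!},\qquad u(t):=\frac{R(t)}{\|R(t)\|}.
\]
As $t\downarrow0$, $R(t)/t^m\to(i\xi_1)^m/m!$ pointwise, so $\|R(t)\|/t^m\to\infty$ by Fatou's Lemma. The unit vectors $u(t)$ therefore tend to zero pointwise, and hence weakly. Given $L$, we can thus choose distinct small $t_1,\dots,t_L>0$ such that the $u(t_l)$ are as nearly orthogonal to each other and to $Z$ as we please.

For small $h>0$, let $Q_0,\dots,Q_{m-1}$ be the Lagrange polynomials of the nodes $0,h,\dots,(m-1)h$. Define measures of total mass zero by
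\[
\sigma_l:=\frac1{\|R(t_l)\|}\Bigl(\delta_{t_l}-\sum_jQ_j(t_l)\delta_{jh}\Bigr).
\]
As $h\to0$, the divided differences of $E$ at the nodes converge to its Taylor coefficients. So $\sigma_l(E)\to u(t_l)$, and the span of the $E(jh)$ converges to $Z$. We may therefore fix the $t_l$, and then $h$, so that
\begin{equation}\label{eq_l2}
\Bigl\|\sum_lc_l\sigma_l\Bigr\|\leq2|c|,\qquad\Bigl\|\sum_lc_l\sigma_l+\sigma'\Bigr\|\geq\frac{|c|}2
\end{equation}
for all $c\in\R^L$ and all $\sigma'$ of mass zero supported on the nodes.

Let $\mu$ be uniform on the nodes. For small $s>0$, $\nu:=\mu+s\sum_l\sigma_l$ is a probability measure, and it lies in $B_\epsilon(\mu)$ for $\epsilon:=2s\sqrt L$.

Suppose that $N:=N(m,K)<\infty$. By Section \ref{sec_moment}, $\nu$ is an average of measures $\nu'\in B_{K\epsilon}(\mu)\cap\Delta_N(X)$ supported on the nodes and the $t_l$. Each has the form $\mu+s\sum_lc_l\sigma_l+\sigma'$, with $\sigma'$ on the nodes and at most $N$ of the $c_l$ nonzero. The average of $\sum_lc_l$ is $L$. So one of these measures has $\sum_lc_l\geq L$, and hence $|c|\geq L/\sqrt N$. By \eqref{eq_l2},
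\[
\frac{sL}{2\sqrt N}\leq K\epsilon=2Ks\sqrt L.
\]
That is, $N\geq L/(16K^2)$. Since $L$ was arbitrary, this is a contradiction.

\subsection{Proof of Theorems \ref{thm_mom} and \ref{thm_asym}}

Choose $0<a<1<b$ and $0<\tau<1$ with $2(2b/a)^d/(1-\tau)<2^{d+1}+\delta$, and let $p$ be as in \eqref{eq_p}. The constants below do not depend on $n$, $\mu$ or $\nu$.

Let $V$ be spanned by the $\varphi_{a/2}(x)$ with $x$ in the support of $\mu$. By \eqref{eq_dist},
\[
g(y):=e^{-|y|^2/2}\dist(\varphi_{a/2}(y),V)^2=e^{a|y|^2/2}e^{-|y|^2/2}-\langle u_V,\Psi_a(y)\rangle.
\]
Apply \eqref{eq_growth} to the first term, with $F(z)=e^{a\,z\cdot z/2}$ and some $c\in(a,1)$. Since $\mu(g)=0$, the lower bound in \eqref{def_type} gives
\[
\nu(g)\leq C\sqrt n\,\|\nu-\mu\|,\qquad\nu\in\M(X).
\]

Let $U_j\subset H$ be the polynomials of degree less than $j$. Then $\dim U_j\leq j^d$, and for $y\in X$
\[
\dist(\varphi_{b-a}(y),U_j)^2=\sum_{i\geq j}\frac{((b-a)|y|^2)^i}{i!}\leq\frac{C^j}{j!}.
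\]
Apply Theorem \ref{thm_key}(i) to the spaces $V,V,U_j$ and the parameters $a/2,a/2,b-a$. We obtain a subspace $W$ with
\[
\dim W\leq\frac{2(2b/a)^d}{1-\tau}\,n+Cj^d.
\]
Write $\Psi_b=G+R$ with $G\in W$ and $R\perp W$. On $X$ we have $p(R)\leq C(C^j/j!)^{1/2}g$. In particular $p(R)$ vanishes on the support of $\mu$.

Take $j:=\lceil\log n\rceil+j_0$. Then $nC^j/j!\leq(eC)^j/j!$, so for a sufficiently large constant $j_0$,
\begin{equation}\label{eq_res}
\int p(R)\,d\nu\leq\frac{K-1}2\,\|\nu-\mu\|,\qquad\nu\in\M(X).
\end{equation}
Define $f:=(G,p(R))$, with values in $W\times\R$, and $|(w,t)|_\mu:=p(w)+|t|$. Its dimension $m=\dim W+1$ is at most $(2^{d+1}+\delta)n+C$, because $j^d=o(n)$.

By \eqref{eq_p}, for all $\nu,\nu'\in\M(X)$,
\[
\bigl|\,\|\nu-\nu'\|-p\bigl((\nu-\nu')(G)\bigr)\bigr|\leq\int p(R)\,d(\nu+\nu').
\]
Together with \eqref{eq_res}, this gives \eqref{eq_mom2}, and taking $\nu'=\mu$ gives \eqref{eq_mom1}. This proves Theorem \ref{thm_mom}.

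Corollary \ref{cor_mom} and the Krein-Milman Theorem now give $N(n,K)\leq(2^{d+1}+\delta)n+C+1$. Since $\delta$ was arbitrary, this is the upper bound of Theorem \ref{thm_asym}. For the lower bound, the metric is smooth by Lemma \ref{lem_type}. If $\binom{q+d-1}d\leq n<\binom{q+d}d$, then Theorem \ref{thm_smooth}(ii) gives
\[
\frac{N(n,K)}n\geq\binom{2q+d-1}d\Big/\binom{q+d}d,
\]
and the right side tends to $2^d$ as $q\to\infty$.

\subsection{Proof of Corollary \ref{cor_mix}}

(i) Apply Theorem \ref{thm_mom} with $K=5/4$ and $\delta=1$. By \eqref{eq_mom1} and \eqref{eq_mom2}, the map $\nu\mapsto(\nu-\mu)(f)$ sends the given set to points more than $\epsilon/4$ apart in a ball of radius $5\epsilon/4$ of a seminorm on $\R^m$. Comparing volumes in the quotient by its kernel shows that there are at most $11^m\leq e^{Cn}$ of them.

(ii) This is the testing argument of Le Cam and Birg\'e \cite{Bir}. Let $D:=Cn\geq1$ be the exponent in (i), and put $\eta:=\sqrt{8D/T}$. By (i), each ball in $\Delta_n(X)$ is covered by at most $e^D$ balls of half the radius with centers in $\Delta_n(X)$. Let $\mathcal N$ be a maximal subset of $\Delta_n(X)$ whose elements are more than $\eta$ apart. It is finite, and at most $e^{D(i+2)}$ of its elements lie within $2^{i+1}\eta$ of any one of them.

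For each pair in $\mathcal N$, take a set on which the two mixtures attain their total variation distance. Declare as winner the measure whose mixture gives this set the probability closer to the observed frequency, breaking ties arbitrarily. Let $r(\nu)$ be the largest distance from $\nu$ to a measure that beats it, or zero if there is none. Let $\hat\mu$ minimize $r$ over $\mathcal N$.

Choose $\mu_0\in\mathcal N$ within $\eta$ of $\mu$. If $\hat\mu\neq\mu_0$, one of them beats the other, so $\|\hat\mu-\mu_0\|\leq r(\mu_0)$. By Hoeffding's inequality, a measure at distance $t\geq4\eta$ from $\mu_0$ beats it with probability at most $2e^{-Tt^2/8}$. Therefore
\[
\mathbb E\,r(\mu_0)\leq4\eta+\sum_{i\geq2}2^{i+2}\eta\,e^{D(i+2-4^i)}\leq C\eta,
\]
and the assertion follows.

\begin{thebibliography}{99}
\bibitem{Ash} H. Ashtiani, S. Ben-David, N. Harvey, C. Liaw, A. Mehrabian and Y. Plan. Near-optimal sample complexity bounds for robust learning of Gaussian mixtures via compression schemes. \emph{J. ACM} 67, 2020.
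\bibitem{Ban} N. Bansal. On a generalization of iterated and randomized rounding. \emph{Proc. STOC}, 2019.
\bibitem{Bar} V. Bargmann. On a Hilbert space of analytic functions and an associated integral transform. \emph{Comm. Pure Appl. Math.} 14, 1961.
\bibitem{BF} J. Beck and T. Fiala. ``Integer-making'' theorems. \emph{Discrete Appl. Math.} 3, 1981.
\bibitem{BSX} H. Berens, H. J. Schmid and Y. Xu. Multivariate Gaussian cubature formulae. \emph{Arch. Math.} 64, 1995.
\bibitem{Bir} L. Birg\'e. Model selection via testing: an alternative to (penalized) maximum likelihood estimators. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 42, 2006.
\bibitem{DWYZ} N. Doss, Y. Wu, P. Yang and H. H. Zhou. Optimal estimation of high-dimensional Gaussian location mixtures. arXiv:2002.05818.
\bibitem{DM} R. Dwivedi and L. Mackey. Kernel thinning. arXiv:2105.05842.
\bibitem{GK} R. Gao and A. Kleywegt. Distributionally robust stochastic optimization with Wasserstein distance. \emph{Math. Oper. Res.} 48, 2023.
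\bibitem{GvH} E. Gassiat and R. van Handel. The local geometry of finite mixtures. arXiv:1202.3482.
\bibitem{GGNP} Z. Goldfeld, K. Greenewald, J. Niles-Weed and Y. Polyanskiy. Convergence of smoothed empirical measures with applications to entropy estimation. \emph{IEEE Trans. Inform. Theory} 66, 2020.
\bibitem{Gre} A. Gretton, K. Borgwardt, M. Rasch, B. Sch\"olkopf and A. Smola. A kernel two-sample test. \emph{J. Mach. Learn. Res.} 13, 2012.
\bibitem{HOL} S. Hayakawa, H. Oberhauser and T. Lyons. Positively weighted kernel quadrature via subsampling. \emph{Proc. NeurIPS}, 2022.
\bibitem{KSW} D. Kuhn, S. Shafiee and W. Wiesemann. Distributionally robust optimization. arXiv:2411.02549.
\bibitem{MBR} U. Marteau-Ferey, F. Bach and A. Rudi. Non-parametric models for non-negative functions. \emph{Proc. NeurIPS}, 2020.
\bibitem{OS} H. Owhadi and C. Scovel. Extreme points of a ball about a measure with finite support. arXiv:1504.06745.
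\bibitem{Pis} G. Pisier. Remarques sur un r\'esultat non publi\'e de B. Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, 1980--1981.
\bibitem{Rog} W. W. Rogosinski. Moments of non-negative mass. \emph{Proc. Roy. Soc. London A} 245, 1958.
\bibitem{SJ} M. Staib and S. Jegelka. Distributionally robust optimization and generalization in kernel methods. \emph{Proc. NeurIPS}, 2019.
\bibitem{VG} T. Vayer and R. Gribonval. Controlling Wasserstein distances by kernel norms with application to compressive statistical learning. arXiv:2112.00423.
\bibitem{Win} G. Winkler. Extreme points of moment sets. \emph{Math. Oper. Res.} 13, 1988.
\bibitem{Woz} D. Wozabal. A framework for optimization under ambiguity. \emph{Ann. Oper. Res.} 193, 2012.
\bibitem{WY} Y. Wu and P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Ann. Statist.} 48, 2020.
\bibitem{YKW} M.-C. Yue, D. Kuhn and W. Wiesemann. On linear optimization over Wasserstein balls. arXiv:2004.07162.
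\bibitem{Zhu} J.-J. Zhu, W. Jitkrittum, M. Diehl and B. Sch\"olkopf. Kernel distributionally robust optimization: generalized duality theorem and stochastic approximation. \emph{Proc. AISTATS}, 2021.
\end{thebibliography}

\end{document}
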